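# A Sharp Threshold for Resolving Unassigned V-Configurations in Localised Natural Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Localised natural structure learning (LoNS) may leave v-configurations unassigned, and relies on acyclicity to settle them. We ask how many can be settled in this way. Suppose that $cn\log n$ v-configurations are assigned at random in a random DAG with $n$ nodes and average degree at least $n^{\varepsilon}$. We find the limiting proportion of all v-configurations whose type is then forced. It does not depend on the degree, is positive exactly when $c>3/4$, and tends to one as $c$ grows, although almost no edge lies in an assigned v-configuration. At the threshold, the number of nodes forced to precede the last node jumps from $o(n)$ to $n/3$. We also obtain the phase diagram when colliders and non-colliders are assigned at different rates. Non-colliders alone suffice, so the V-OUS assumption of LoNS can then be dropped.

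## 1 Introduction

Constraint-based causal discovery first finds the skeleton of the causal graph, and then decides which v-configurations are colliders. Under faithfulness, each decision can be read off from conditional independencies. Without faithfulness, some cannot.

The conservative PC algorithm (CPC) of Ramsey et al. (2006) marks such v-configurations as ambiguous. They can be numerous: Colombo and Maathuis (2014) report that the sample version of CPC may leave very few unambiguous. Spirtes and Zhang (2014) examine the possible disambiguations one by one, and Jahn et al. (2026) use ambiguity to control false positives. Redundancy among independence tests is studied by Faller and Janzing (2025).

Building on Sadeghi and Soo (2022), Teh et al. (2024) observed that an undecided v-configuration may be harmless, because only one of its two types extends to a DAG. Their condition of *modified V-stability* says that this always happens, and they illustrate it on graphs with a few nodes. We are not aware of earlier work measuring how much ambiguity can be removed like this in a large graph. This paper has two aims: 1.) To find how many v-configurations must be assigned before acyclicity determines most of the others. 2.) To compare this with propagating arrowheads, and with approximate and exact recovery.

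The closest mathematical work concerns reachability in random DAGs, which has a threshold at edge probability $\log n/n$ (Pittel and Tungol, 2001; see also Blanchard et al., 2025). When only colliders are assigned, our problem is an inhomogeneous version of that one. Non-colliders add disjunctive constraints which can support one another in a circle. This lowers the threshold, creates the jump, and is the main difficulty in the proof.

Section 2 gives the background, Section 3 the main result, and Section 4 the comparisons. Proofs are in the supplementary material.

## 2 Background

### 2.1 Graphs

Graphs are DAGs on $V=\{1,\dots,n\}$, and $\mathrm{sk}(G)$ is the skeleton of $G$. We write $N(k)$ for the neighbours of $k$, and $N[k]=N(k)\cup\{k\}$.

A *v-configuration* $i\sim k\sim j$ has a *centre* $k$ adjacent to two non-adjacent *ends* $i,j$. Its *type* is collider if $i\to k\leftarrow j$, and non-collider otherwise. A non-collider is a *chain* $j\to k\to i$ or a *fork* $i\leftarrow k\to j$. The skeleton and the types determine the Markov equivalence class (Verma and Pearl, 1990). In any topological ordering, a v-configuration is a collider exactly when its centre is the last of its three nodes.

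Intervals such as $(tn,sn]$ denote sets of nodes. We write *whp* for "with probability tending to one".

### 2.2 Localised Natural Structure Learning Algorithms

For a distribution $P$, the graph $\mathrm{sk}(P)$ joins $i$ and $j$ when no set $C$ gives $i\perp\!\!\!\perp j\mid C$. Let $P$ be Markovian to the true graph $G_0$. It is *adjacency faithful* if $\mathrm{sk}(P)=\mathrm{sk}(G_0)$. It is *V-OUS* if $i\perp\!\!\!\perp j\mid C$ implies $i\perp\!\!\!\perp j\mid C\cup\{k\}$ for every non-collider $i\sim k\sim j$ of $G_0$.

**Definition 1** (Orientation rule; Teh et al., 2024). A v-configuration $i\sim k\sim j$ of $\mathrm{sk}(P)$ is assigned to be:

1. a collider, if for some $C$ we have $i\perp\!\!\!\perp j\mid C$ but not $i\perp\!\!\!\perp j\mid C\cup\{k\}$;
2. a non-collider, if every $C$ with $i\perp\!\!\!\perp j\mid C$ contains $k$.

Otherwise it is unassigned. Let $\mathcal A$ be the set of assigned v-configurations. Call a DAG *compatible* if it has skeleton $\mathrm{sk}(P)$ and gives each member of $\mathcal A$ its assigned type.

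**Proposition 1** (Teh et al., 2024, Propositions 2 and 3). *The possible outputs of LoNS algorithms are the compatible DAGs. If $P$ is Markovian and adjacency faithful to $G_0$, then Rule 2 never errs. If $P$ is also V-OUS, then $G_0$ is compatible.*

Unless stated otherwise, we make all three assumptions. The Me-LoNS algorithm of Teh et al. finds a compatible DAG by integer programming.

## 3 Theory and Methods

### 3.1 Theory

**Definition 2** (Resolved). A v-configuration is *resolved* if it has the same type in all compatible DAGs.

Modified V-stability says that every v-configuration is resolved. Which ones are resolved depends only on $G_0$ and $\mathcal A$, and every such pair occurs.

**Proposition 2** (Realisation). *For every DAG $G_0$ and every set $\mathcal A$ of its v-configurations, some Gaussian $P$ with vector-valued nodes is Markovian, adjacency faithful and V-OUS with respect to $G_0$, and has assigned set $\mathcal A$. Moreover, the compatible DAGs are exactly the sparsest DAGs to which $P$ is Markovian.*

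For this $P$, any compatible DAG could be the true graph. Thus no method can in general certify more than the resolved v-configurations.

**Definition 3** (Demands and cores). An assigned collider $i\to k\leftarrow j$ gives each of $i$ and $j$ the *demand* $\{k\}$. An assigned non-collider $i\sim k\sim j$ gives $k$ the demand $\{i,j\}$. A set $W\supseteq S$ is *$S$-supported* if every node of $W\setminus S$ has a demand contained in $W$. The union of all $S$-supported sets is $\mathrm{core}(S)$.

The core is itself $S$-supported, and it grows with $S$. Call an ordering *admissible* if each node precedes some member of each of its demands. The compatible DAGs are the orientations of the skeleton along admissible orderings.

Demands are AND/OR precedence constraints. The first assertion below and Algorithm 1 are essentially due to Möhring et al. (2004). Related sink-removal arguments appear in Dor and Tarsi (1992) and Fang et al. (2022).

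**Proposition 3** (Characterisation). *A node $k\notin S$ lies in $\mathrm{core}(S)$ if and only if it precedes some node of $S$ in every admissible ordering. Hence:*

1. *a collider $i\to k\leftarrow j$ is resolved if and only if $i,j\in\mathrm{core}(k)$;*
2. *a non-collider $i\sim k\sim j$ is resolved if and only if $k\in\mathrm{core}(\{i,j\})$.*

**Example 1.** Let $G_0$ consist of $1\to2\to4$ and $1\to3\to4$, with only its three non-colliders assigned. Nodes $2$ and $3$ have the demand $\{1,4\}$, and node $1$ has the demand $\{2,3\}$. These nodes support one another, so $\mathrm{core}(4)=V$ and the collider is resolved.

We now assign v-configurations at random. This can model scattered failures of faithfulness, or a decision to apply the costly orientation rule only to a sample.

**Definition 4** (Random model). Fix $\varepsilon>0$ and $\alpha,\beta\ge0$, not both zero. Let $n^{-1+\varepsilon}\le p\le1-\varepsilon$, and put
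$$d=np,\qquad q=\frac{2\log n}{(1-p)d^2}.$$
The DAG $G_0$ contains each edge $i\to j$, $i<j$, independently with probability $p$. Independently, each collider is assigned with probability $\alpha q$ and each non-collider with probability $\beta q$.

There are $\Theta(nd^2)$ v-configurations. About $\frac\alpha3n\log n$ colliders and $\frac{2\beta}3n\log n$ non-colliders are assigned. Define
$$s_*=\frac{\sqrt{\alpha+2\beta}}{\alpha+\beta},\qquad
\tau(s)=\begin{cases}0,&s<s_*,\\[2pt] \dfrac{\beta s+(\alpha+\beta)\sqrt{s^2-s_*^2}}{\alpha+2\beta},&s\ge s_*.\end{cases}$$

**Theorem 1** (Sharp threshold for resolution). *In the random model, the following limits hold in probability.*

1. *For $s\in(0,1]$ with $s\ne s_*$,*
$$\tfrac1n\,\big|\,\mathrm{core}(\lfloor sn\rfloor)\ \triangle\ [1,\tau(s)n]\,\big|\to0 .$$
2. *The proportion of v-configurations that are resolved tends to*
$$f(\alpha,\beta)=\int_0^1\big(\tau(s)^2+2s\,\tau(s)\big)\,ds .$$

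*In particular, $f(\alpha,\beta)>0$ if and only if $(\alpha+\beta)^2>\alpha+2\beta$, and $f(\alpha,\beta)\to1$ as $\alpha+\beta\to\infty$.*

**Example 2** (Equal rates). Let $\alpha=\beta=c$, so that about $cn\log n$ v-configurations are assigned. The threshold is $c=3/4$. Below it, $\mathrm{core}(n)$ has $o(n)$ nodes, and above it more than $n/3$. Above it, with $s_*^2=3/(4c)$,
$$f=\tfrac1{27}\Big(11-12s_*^2+s_*^3+16(1-s_*^2)^{3/2}\Big).$$

| $c$ | $\le 3/4$ | 1 | 2 | 5 | 20 |
|---|---|---|---|---|---|
| Limiting proportion resolved | 0 | 0.17 | 0.54 | 0.81 | 0.95 |

Assigning more v-configurations can only resolve more. Taking $\alpha=0$ and using Proposition 1 therefore gives the following.

**Corollary 1** (Doing without V-OUS). *Let $G_0$ be as in Definition 4, and assume only that $P$ is Markovian and adjacency faithful. Suppose that Rule 2 applies at least to a random set containing each non-collider independently with probability $\beta q$. Then whp Rule 2 and acyclicity determine the true type of a proportion at least $f(0,\beta)-o(1)$ of all v-configurations. This limit is positive for $\beta>2$ and tends to one as $\beta\to\infty$.*

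**Remark 1.** Theorem 1 uses only that the assigned types are correct. It applies equally to the ambiguous triples of CPC.

#### 3.1.1 Interpreting the Threshold

The following outline explains the formula. Suppose that $\mathrm{core}(\lfloor sn\rfloor)$ contains $[1,tn]$. A member $i$ near $xn$ brings an earlier node $k$ into the core through an assigned collider $j\to i\leftarrow k$, or an assigned chain $j\to k\to i$ with $j\le tn$. As we move down from $sn$ to $tn$, the core therefore grows by a factor of about $n^{\Phi_s(t)}$, where
$$\Phi_s(t)=\int_t^s(2\alpha x+2\beta t)\,dx=\alpha(s^2-t^2)+2\beta t(s-t).$$

If $\Phi_s(t)>1$, the core fills the nodes just above $tn$. These in turn support almost all of $[1,tn]$, closing the circle as in Example 1. The number $\tau(s)$ is the largest $t\in[0,s]$ with $\Phi_s(t)\ge1$, or zero if there is none. When $\beta>0$, the maximum of $\Phi_s$ is attained away from zero, which causes the jump.

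### 3.2 Computing the Cores

> **Algorithm 1** (Core)
>
> **Input:** the demands and a set $S$. **Output:** $\mathrm{core}(S)$.
>
> 1. Set $W=V$.
> 2. While some $k\in W\setminus S$ has no demand contained in $W$, delete $k$ from $W$.
> 3. Return $W$.

Keeping a count of the surviving demands at each node gives running time $O(n+|\mathcal A|)$. By Proposition 3, modified V-stability can thus be decided in polynomial time from the skeleton and its assignment.

**Remark 2.** With $S=\varnothing$ every node is deleted, and the reverse order of deletion is admissible. This can replace the integer program in Me-LoNS.

## 4 Theoretical Comparisons

### 4.1 Comparison to Propagating Arrowheads

PC and CPC extend their orientations by the rules of Meek (1995). Each rule needs an edge that is already oriented, so in the setting of Corollary 1 they infer nothing from Rule 2.

There is a related gap when colliders are assigned. Let $\prec$ be the smallest transitive relation such that:

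1. $i\prec k$ and $j\prec k$ for every assigned collider $i\to k\leftarrow j$;
2. $j\prec k$ implies $k\prec i$ for every assigned non-collider $j\sim k\sim i$.

This is Meek's first rule, combined with avoiding directed cycles of any length.

**Proposition 4** (Propagation starts later). *If $\alpha<1$, then for every $\beta$ the proportion of edges oriented by $\prec$ tends to zero in probability.*

Thus at equal rates with $3/4<c<1$, a positive proportion of v-configurations is resolved, while $\prec$ orients an edge of almost none. We make no claim about Meek's third and fourth rules when $\alpha>0$.

### 4.2 Comparison to Approximate and Exact Recovery

An output can be mostly right long before most of it is forced. This holds for every DAG.

**Proposition 5** (Approximate recovery). *Let $G_0$ be any DAG, and let $\mathcal A$ contain $m$ v-configurations drawn independently and uniformly. Let $\xi,\delta\in(0,1)$ and*
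$$m\ge\max\Big\{\frac4\xi\log_2\frac2\delta,\ \frac{8n}\xi\log_2\frac{13}\xi\Big\}.$$
*With probability at least $1-\delta$, every compatible DAG has the wrong type on at most a proportion $\xi$ of the v-configurations.*

Resolving every v-configuration takes many more random assignments, because of the first few nodes.

**Proposition 6** (Exact recovery). *Let $G_0$ be the random DAG with $p\in(0,1)$ fixed, and assign each v-configuration independently with probability $r$.*

1. *If $r\to0$, then whp modified V-stability fails.*
2. *If $r>0$ is fixed, the expected number of unresolved v-configurations is $O(1)$, and modified V-stability holds with probability bounded away from zero.*

## 5 Conclusion and Future Work

In a dense random DAG, the number of randomly assigned v-configurations matters at three scales:

1. At order $n$, every LoNS output becomes mostly correct.
2. At $\frac34n\log n$, a positive proportion of the types becomes forced.
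3. At order $n^3$, modified V-stability gains positive probability.

The second threshold is the same for all average degrees down to $n^\varepsilon$. Our results assume a correct skeleton and correct assignments, and Theorem 1 does not cover bounded degree. It would be useful to treat wrong assignments, and to choose adaptively which v-configurations to test.

---

# Supplementary Material

## A Proofs

Besides the scalar Chernoff and Bernstein inequalities, we use two known results.

**Matrix Bernstein inequality** (Tropp, 2012). If $X_a$ are independent centred symmetric $n\times n$ matrices with $\|X_a\|\le1$ and $\|\sum_a\mathbb EX_a^2\|\le\sigma^2$, then
$$\mathbb P\Big(\Big\|\sum_aX_a\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2\sigma^2+2x/3}\Big).$$

**Sample bound** (Blumer et al., 1989, Theorem 2.1). Fix a target in a class of subsets of a finite set, of VC dimension at most $n$. Draw $m$ independent uniform points, with $m$ as in Proposition 5. With probability at least $1-\delta$, every member of the class that agrees with the target on the sample differs from it on at most a proportion $\xi$ of the points.

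### A.1 Deterministic results

**Proof of Proposition 2.** Take the following independent Gaussian blocks:

- one variable for each node;
- a correlated pair for each edge;
- a triple for each $i\sim k\sim j$ in $\mathcal A$, whose only conditional independence is $i\perp\!\!\!\perp j$ for a collider and $i\perp\!\!\!\perp j\mid k$ for a non-collider.

Let $X_v$ collect the coordinates belonging to $v$. A conditional independence holds in $P$ exactly when it holds in every block. So adjacent nodes are never conditionally independent. For non-adjacent $i,j$, consider the members of $\mathcal A$ with ends $i,j$. We have $i\perp\!\!\!\perp j\mid C$ exactly when $C$ contains the centres of all the non-colliders among them, and of none of the colliders. This gives adjacency faithfulness, V-OUS and the assigned set $\mathcal A$.

Each block factorises along any compatible DAG, so $P$ is Markovian to all of them. Conversely, if $P$ is Markovian to $G$, any two nodes that are non-adjacent in $G$ are independent given their ancestors. Hence $\mathrm{sk}(G)\supseteq\mathrm{sk}(P)$. If the skeletons are equal, this set of ancestors contains the centre of a v-configuration with those ends exactly when it is a non-collider of $G$. By the description of the separating sets, $G$ is compatible. ∎

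**Proof of Proposition 3.** In an admissible ordering, the last node of $\mathrm{core}(S)$ has no demand inside the core, so it belongs to $S$. This proves one direction.

Algorithm 1 never deletes a node of the core and stops at an $S$-supported set, so it returns the core. Order the core topologically in $G_0$, and append the other nodes in reverse order of deletion. Each demand of a deleted node contains a node deleted earlier, and so placed later. A demand of a core node either contains a deleted node, or lies in the core and is met because $G_0$ is compatible. The ordering is therefore admissible, and it puts every node outside the core after all of $S$.

Items 1 and 2 follow because a v-configuration is a collider exactly when its centre comes last. ∎

In the random model the ordering $1,\dots,n$ is admissible, so $\mathrm{core}(S)\subseteq[1,\max S]$.

### A.2 Regular DAGs and path sums

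Attach an independent uniform variable, its *coin*, to every triple of nodes. A v-configuration is assigned when its coin is below $\alpha q$ or $\beta q$, according to its type.

Let $A$ be the adjacency matrix of the skeleton, $J$ the all-ones matrix, and $Y=A-pJ$. Call $G_0$ *regular* if $\|Y\|\le d^{2/3}$ and, for all $i\ne k$ and all intervals $I$,
$$|N(k)\cap I|=p|I|\pm d^{2/3},\qquad |(N(k)\setminus N[i])\cap I|=p(1-p)|I|\pm d^{2/3}.\tag{1}$$
By the scalar and matrix Bernstein inequalities, regularity fails with probability at most $n^{O(1)}e^{-\Omega(d^{1/3})}=o(1)$.

In a regular DAG, degrees are at most $2d$, and each node lies in $O(d^2)$ v-configurations. Take disjoint intervals $I_1,I_2,I_3$ of length $\Omega(n)$. By (1), the numbers of colliders, chains and forks with one node in each interval are all
$$(1+o(1))\,p^2(1-p)|I_1||I_2||I_3|.\tag{2}$$

Let $\ell=\lceil3/\varepsilon\rceil$. We have $A^\ell=Y^\ell+\sum_{a=0}^{\ell-1}Y^a(pJ)A^{\ell-1-a}$, and the absolute row sums of $A$ and $Y$ are at most $3d$. Hence
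$$(A^\ell)_{uv}\le d^{2\ell/3}+\ell p(3d)^{\ell-1}=O(d^\ell/n).\tag{3}$$

All estimates for regular DAGs below are uniform over such DAGs.

**Lemma 1** (Path sums). *Let $G_0$ be regular. Let $\lambda\ge0$ be continuous on $[t,s]\subseteq[0,1]$, with $\gamma=\int_t^s\lambda$. Give each edge $k\to i$ inside $(tn,sn]$ the weight $\lambda(i/n)\log n/d$, and give a path the product of its edge weights. Let $F(u,v)$ be the total weight of directed paths from $u$ to $v$ in this interval, with $F(v,v)=1$. Then:*

1. *$\sum_uF(u,v)\le n^{\gamma+o(1)}$, uniformly in $v$;*
2. *if $0<\delta<\min(\varepsilon,1-\gamma)$, then $F(u,v)\le n^{-\delta}$ for all $u\ne v$ and large $n$.*

**Proof.** Fix $\eta>0$ and let $g(i)=n^{\int_t^{i/n}(\lambda+\eta)}$. Uniformly in $i$,
$$\sum_{tn<k<i}g(k)\le(1+o(1))\frac{n\,g(i)}{(\lambda(i/n)+\eta)\log n}.$$
Indeed, nodes more than $n/\sqrt{\log n}$ below $i$ contribute at most $ng(i)e^{-\eta\sqrt{\log n}}$. Over the remaining nodes $\lambda$ varies by $o(1)$, and we sum a geometric series.

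Since $g$ is increasing, (1) and summation by parts give
$$\sum_{k>tn,\ k\to i}g(k)\le p\sum_{tn<k<i}g(k)+d^{2/3}g(i).$$
Thus, for some constant $\theta>0$ and all large $n$,
$$\frac{\lambda(i/n)\log n}{d}\sum_{k>tn,\ k\to i}g(k)\le(1-\theta)g(i).$$
Splitting paths at their last edge and using $g\ge1$, induction on $i$ gives $\sum_uF(u,i)\le g(i)/\theta$. As $\eta$ is arbitrary, Item 1 follows.

There are at most $(2d)^{a-1}$ paths of length $a$ from $u$ to $v$, so lengths $1,\dots,\ell$ contribute $O((\log n)^\ell/d)$. Split each longer path after $\ell$ edges. By (3) and Item 1, these paths contribute at most
$$O\big((\log n)^\ell/n\big)\sum_xF(x,v)\le n^{\gamma-1+o(1)}.\qquad∎$$

### A.3 The core is not larger than claimed

**Lemma 2.** *Fix $0<s\le1$ and $t>\tau(s)$. Given a regular $G_0$, we have $\mathbb P(u\in\mathrm{core}(S))=o(1)$, uniformly over $S\subseteq[1,sn]$ with $|S|\le2$ and over $u>tn$ outside $S$.*

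**Proof.** We may assume $t<s$. We lower a bound on the core in stages, using the following statement for $t\in[0,s]$.

> $Q(t)$: For all constants $b,K,\xi>0$, all large $n$, and every $S\subseteq[1,sn]$ with $|S|\le(\log n)^b$, the following has probability at least $1-n^{-K}$: every node has at most $\xi d$ neighbours in $\mathrm{core}(S)\cap(tn,n]$.

The statement $Q(s)$ is trivial, and $Q(t)$ becomes weaker as $t$ increases. We prove the following claim.

> **Claim.** Suppose that $Q(t)$ holds, that $0\le t'<s$, and that $\int_{t'}^s(2\alpha x+2\beta t)\,dx<1$. Then $Q(t')$ holds, and so does the conclusion of the lemma for $u>t'n$.

This suffices. Let $t_0$ be the infimum of the $t$ satisfying $Q(t)$. If $t_0>\tau(s)$, then $\Phi_s(t_0)<1$. By continuity, the claim applies with some $t\ge t_0$ and some $t'<t_0$, a contradiction. So $Q(t)$ holds for all $t>\tau(s)$, and the claim with $t'=t$ gives the lemma.

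*Step 1: long paths.* Call an edge $k\to i$ *used* if it lies in an assigned collider centred at $i$ or an assigned non-collider centred at $k$. This has probability at most $\lambda_0\log n/d$, where $\lambda_0=4(\alpha+\beta)/\varepsilon$. Distinct edges of a directed path involve distinct coins.

Let $L=\lceil\log^2n\rceil$, and let $\mathcal L$ be the event that some directed path consists of $L$ used edges. Lemma 1, applied with the constant $2\lambda_0$, gives
$$\mathbb P(\mathcal L)\le2^{-L}n^{2\lambda_0+1+o(1)}=n^{-\omega(1)}.$$

*Step 2: plans.* A *step* along an edge $k\to i$ is of one of two kinds. A *collider step* specifies a third node $j$ such that $j\to i\leftarrow k$ is a collider. A *non-collider step* specifies nothing further.

Let $h$ be a constant. A *plan* for $u_1,\dots,u_h\in(t'n,sn]$ consists of $h$ directed paths of steps. Put $S_0=S$. Path $r$ starts at $u_r$ and ends on first meeting $S_{r-1}$, so it may have no steps. The set $S_r$ is obtained from $S_{r-1}$ by adding the nodes of this path and the third nodes of its collider steps. Note that $S_h\subseteq[1,sn]$.

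A plan is *short* if each path has at most $L$ steps. In that case $|S_h|\le M:=|S|+2hL$. A plan is *realised* if:

- the collider of each collider step is assigned;
- for each non-collider step $k\to i$, some $j\sim k\sim i$ with $j\in\mathrm{core}(S_h)$ is assigned.

Every $k\in\mathrm{core}(S)\setminus S$ has a demand inside $\mathrm{core}(S)$, and this demand contains a child of $k$. Following such children, and using $\mathrm{core}(S)\subseteq\mathrm{core}(S_h)$, we obtain a realised plan whenever $u_1,\dots,u_h\in\mathrm{core}(S)$. Outside $\mathcal L$, this plan is short.

*Step 3: the probability of a plan.* Fix a short plan. Its steps have distinct tails, so its non-collider steps involve disjoint sets of coins. Its collider steps specify distinct colliders: within a path the heads differ, and a later path takes no step from either end of an earlier collider.

All these coins create demands only at nodes of $S_h$. They are therefore independent of $\mathrm{core}(S_h)$, which depends only on the demands of other nodes. Given $\mathrm{core}(S_h)$, the probability of realisation is at most a product with one factor per step. The factor is $\alpha q$ for a collider step and
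$$\beta q\,\big|\mathrm{core}(S_h)\cap(N(k)\setminus N[i])\big|$$
for a non-collider step $k\to i$.

The latter factor is always at most $2\beta qd$. Fix constants $\eta,K'>0$, and apply $Q(t)$ to $S_h$. Together with (1), it shows that, except with probability $n^{-K'}$, every such factor is at most $\beta qd((1-p)t+2\eta)$.

*Step 4: summing over plans.* By (1), an edge $k\to i$ carries at most $((1-p)i/n+\eta)d$ collider steps. With the sharper bound from Step 3, the factors of all steps along this edge sum to at most $\lambda(i/n)\log n/d$, where
$$\lambda(x)=2\alpha x+2\beta t+2(\alpha+2\beta)\eta/\varepsilon .$$
With the crude bound they sum to at most $\lambda_0\log n/d$. Choose $\eta$ so that $\int_{t'}^s\lambda<1$, and take $\delta$ from Lemma 1.

Fix a node $z$, and let $Z=|N(z)\cap\mathrm{core}(S)\cap(t'n,n]|$. Sum over the short plans with all $u_r\in N(z)$, starting with the last path. Each path has at most $M$ possible endpoints. By Lemma 1, the sum over one path and its starting point is at most
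$$M(1+2dn^{-\delta})\le3Mdn^{-\delta}$$
with the sharper bound, and at most $n^{\lambda_0+1}$ with the crude bound. Hence
$$\mathbb E\big[Z^h\mathbf 1_{\mathcal L^c}\big]\le(3Mdn^{-\delta})^h+n^{(\lambda_0+1)h-K'} .$$
By Markov's inequality,
$$\mathbb P(Z>\xi d)\le\mathbb P(\mathcal L)+(3Mn^{-\delta}/\xi)^h+n^{(\lambda_0+1)h-K'} .$$
Since $M$ is polylogarithmic, choosing first $h$ and then $K'$ large makes this at most $n^{-K-1}$. A union bound over $z$ proves $Q(t')$.

Finally, take $h=1$ and a fixed $u_1=u\notin S$. The path has at least one step, so
$$\mathbb P(u\in\mathrm{core}(S))\le\mathbb P(\mathcal L)+Mn^{-\delta}+n^{\lambda_0+1-K'}=o(1).\qquad∎$$

### A.4 The core is not smaller than claimed

**Lemma 3.** *Fix $0<t<s<1$ with $\Phi_s(t)>1$. There is a random set $D\subseteq[1,tn]$ such that $\mathbb E|[1,tn]\setminus D|=o(n)$ and $\mathbb P(D\subseteq\mathrm{core}(v))\to1$, uniformly in $v>sn$.*

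**Proof.** For $\rho>0$ put
$$\mu(x)=2\alpha\max(x-\rho,t)+2\beta t\ \ge\ \mu_0:=2(\alpha+\beta)t>0 .$$
Fix $\rho$ so small that $\int_{t+2\rho}^{s-3\rho}\mu>1$. Put $\kappa=\mu_0\rho/50$, and fix an integer $K>1/\kappa$. Split $B=(tn,(t+\rho)n]$ into $K$ nearly equal intervals $B_1,\dots,B_K$. We construct a $\{v\}$-supported set in three parts, lying below, above and inside $B$.

*Step 1: below $B$.* Let $D$ consist of the $k\le tn$ with the following property: each $B_r$ contains a pair $i,j$ such that $\{k,i,j\}$ is an assigned fork or collider. In either case, $k$ has a demand inside $\{i,j\}$.

Given a regular $G_0$, (1) provides $\Omega(d^2)$ such forks and $\Omega(d^2)$ such colliders for each $k$ and $r$. So the events $k\notin D$ have probability $n^{-\Omega(1)}$, which gives the required expectation. These events are independent. A given node therefore has at least $d/\sqrt{\log n}$ neighbours in $[1,tn]\setminus D$ with probability at most
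$$2^{2d}n^{-\Omega(d/\sqrt{\log n})}=n^{-\omega(1)}.$$
Call $(G_0,D)$ *good* if $G_0$ is regular and no node has that many such neighbours. This holds whp.

*Step 2: above $B$.* Consider edges $k\to i$ with $k>tn$ and $i$ above $B$. Call such an edge *open* if one of the following is assigned:

- a collider $j\to i\leftarrow k$ with $j<k$ and $j\notin B$;
- a chain $j\to k\to i$ with $j\in D$.

An open edge gives $k$ a demand inside $D\cup\{i\}$. The triples involved have middle node $k$ and largest node $i$. They differ for different edges, and differ from the triples defining $D$. Given a good $(G_0,D)$, edges are thus open independently, and by (1) with probability at least
$$1-\exp\big(-(1-o(1))\,\mu(k/n)\log n/d\big).\tag{4}$$

Let $R$ be the set of nodes above $B$ with an open directed path to $v$, including $v$. We show that $|R|\ge\rho n/20$ whp, exposing edges in decreasing order of their tails.

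Let $I\subseteq((t+\rho)n,sn]$ be the next interval of tails, with $|I|\ge n/\log^2n$. Let $R'$ be a set of nodes above $I$ already known to lie in $R$. Let $w=(1-o(1))(\min_{k\in I}\mu(k/n))\log n/d$ be a lower bound on the rate in (4), and put $y=wp|R'|$. If $k\in I$ has $x_k$ children in $R'$, then (1) and $\|Y\|\le d^{2/3}$ give
$$\sum_{k\in I}x_k\ge(1-o(1))p|I||R'|,\qquad\sum_{k\in I}x_k^2\le2|I|p^2|R'|^2+2d^{4/3}|R'| .$$
The number of nodes of $I$ with an open edge into $R'$ is a sum of independent indicators. Its mean is at least
$$\sum_{k\in I}\big(wx_k-\tfrac12w^2x_k^2\big)\ge(1-y-o(1))\,y|I| .\tag{5}$$

We apply (5) and Chernoff's inequality in three phases, taking a smaller $R'$ whenever convenient.

1. Start from $R'=\{v\}$, and use the three intervals of length $\rho n$ below $sn$. Whp each multiplies the number of known nodes by $\Omega(\log n)$, giving $\Omega(\log^3n)$ nodes.

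2. Cut $((t+2\rho)n,(s-3\rho)n]$ into intervals of length $(1+o(1))n/\log^2n$, and let $R'$ consist of all known nodes. While $|R'|\le n/\log^{3/2}n$, we have $y=o(1)$, and the mean in (5) is $\Omega(\log^2n)$. Except with probability $e^{-\Omega(\log^{3/2}n)}$, an interval multiplies $|R'|$ by at least $1+(1-o(1))wp|I|$. The product of these factors over all the intervals is
$$n^{\int_{t+2\rho}^{s-3\rho}\mu-o(1)}>n .$$
So whp $|R'|$ exceeds $n/\log^{3/2}n$ during this phase.

3. Split $((t+\rho)n,(t+2\rho)n]$ into two halves. Whp the upper half yields $\Omega(n/\sqrt{\log n})$ nodes. For the lower half we can then choose $R'$ with $y\in[1/4,1/2]$, and whp this yields at least $\rho n/20$ nodes.

*Step 3: inside $B$.* Remove the conditioning on $G_0$. The set $D$ is determined by the coins and the edges inside $[1,(t+\rho)n]$. The set $R$ is determined by $D$, the coins, and the edges with no end in $B$. Hence $R$ is independent of the edges from $B$ to nodes above $B$. By Chernoff's inequality, whp every node of $B$ has at least $p|R|/2\ge\rho d/40$ children in $R$.

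Now condition on $G_0$ and on all coins except those of triples with middle node in $B$ and largest node above $B$. This determines $D$ and $R$, and we may assume the preceding events. Let $B'$ be the set of nodes of $B$ with an open edge into $R$. By (4), the nodes of $B$ lie in $B'$ independently, each with probability at least $1-n^{-\kappa}$.

Each $k\in D$ has $K$ disjoint pairs from Step 1. The probability that some $k\in D$ has none of its pairs inside $B'$ is at most $n(2n^{-\kappa})^K=o(1)$. Outside this event, $D\cup B'\cup R$ is $\{v\}$-supported. ∎

### A.5 The main theorem

**Proof of Theorem 1.** The function $\Phi_s$ is a strictly concave quadratic. Its maximum on $[0,s]$ is $s^2/s_*^2$, attained at $\beta s/(\alpha+2\beta)$. If $s>s_*$, then $\Phi_s(t)>1$ for $t$ slightly below $\tau(s)$, and this persists when $s$ is decreased slightly. Item 1 now follows from Lemmas 2 and 3.

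For Item 2, consider a v-configuration with nodes $x<y<z$. Its *key* is $y$ if it is a collider or a chain, and $x$ if it is a fork. By Proposition 3:

- it is unresolved if its key lies outside $\mathrm{core}(S)$, where $S$ is $\{z\}$, $\{x,z\}$ or $\{y,z\}$ for a collider, chain or fork respectively;
- it is resolved if both $x$ and its key lie in $\mathrm{core}(z)$.

Fix $s$ and $t>\tau(s)$. By Lemma 2 and Markov's inequality, whp only $o(nd^2)$ of the v-configurations with $z\le sn$ and key above $tn$ are resolved.

Next fix $s_*<s<1$ and $t<\tau(s)$. Increasing $t$ if necessary, we may apply Lemma 3. Whp only $o(n)$ nodes lie in $[1,tn]\setminus D$, and only $o(n)$ nodes $z>sn$ have $D\not\subseteq\mathrm{core}(z)$. Each node lies in $O(d^2)$ v-configurations. So all but $o(nd^2)$ of those with $z>sn$ and key at most $tn$ are resolved.

By (2), colliders, chains and forks each form a third of the total asymptotically. For each kind, $(x,y,z)/n$ is asymptotically uniform on $\{0<x<y<z<1\}$. Since $\tau$ is monotone, we can apply the two bounds on finer and finer finite grids of pairs $(s,t)$. They show that the limiting proportion resolved is the probability, under this uniform law, that the key is below $\tau(z)$.

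The largest coordinate has density $3s^2$. Given that it equals $s$, put $a=\tau(s)/s$. The probability is $a^2$ for a collider, $a^2$ for a chain, and $2a-a^2$ for a fork. The limit is therefore
$$\int_0^13s^2\,\frac{a^2+2a}{3}\,ds=f(\alpha,\beta).$$
This is positive exactly when $s_*<1$. As $\alpha+\beta\to\infty$, we have $s_*\to0$ and $\tau(s)\to s$, so $f\to1$. ∎

### A.6 The comparisons

**Proof of Proposition 4.** The relation $\prec$ is contained in the true ordering, so forks never contribute. It is the transitive closure of the edges $k\to i$ that lie in an assigned collider, or that end an assigned chain $j\to k\to i$ with $j\prec k$. It can thus be built in increasing order of $i$, and $\{j:j\prec k\}$ depends only on coins inside $[1,k]$.

Fix a regular $G_0$ and a small $\eta>0$. Modify the construction by ignoring the chains centred at $k$ whenever more than $\eta d$ neighbours $j$ of $k$ satisfy $j\prec k$.

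Use the plans from Lemma 2 with $S=\{v\}$, $t'=0$ and $s=1$. A non-collider step is now realised if its edge arises from a chain in the modified construction. Outside $\mathcal L$, any $u_1,\dots,u_h\prec v$ have a realised short plan. Expose the coins in increasing order of their largest node. Steps involve disjoint sets of coins, so a plan is realised with probability at most the product of $\alpha q$ for each collider step and $\beta q\eta d$ for each non-collider step.

Step 4 of Lemma 2 now applies with $\lambda(x)=2\alpha x+O(\eta)$ and without the term involving $K'$. For small $\eta$ we have $\int_0^1\lambda<1$. Taking $z=v$ and a union bound over $v$, whp no node $v$ has more than $\eta d$ neighbours $u\prec v$.

On this event the modification changes nothing, and $\prec$ orients at most $\eta dn$ of the $(1+o(1))dn/2$ edges. As $\eta$ is arbitrarily small, the result follows. ∎

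**Proof of Proposition 5.** Let $G$ be a DAG with the skeleton of $G_0$. Let $\pi(v)$ be the position of $v$ in a topological ordering of $G$, and put $y_v=2^{\pi(v)}$. Then $i\sim k\sim j$ is a collider of $G$ exactly when $y_k-y_i-y_j>0$.

Identify this v-configuration with $e_k-e_i-e_j\in\mathbb R^n$. The collider set of every such $G$ is cut out by a halfspace through the origin, so these sets have VC dimension at most $n$. Apply the sample bound. ∎

**Proof of Proposition 6.** For Item 1, fix $L$. Whp no v-configuration inside $[1,L]$ is assigned. Permuting the first $L$ nodes of the ordering then gives a compatible DAG, since any triple with a node above $L$ keeps its last node. So every v-configuration inside $[1,L]$ is unresolved. The probability that one exists tends to one as $L\to\infty$.

For Item 2, put $\theta=1-p(1-p)r$. Call $v$ *deficient* if some edge into $v$ lies in no assigned collider. A given edge $u\to v$ has $v-2$ independent chances to do so, each of probability $1-\theta$. Hence $v$ is deficient with probability at most $v\theta^{v-2}$.

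If $v$ is not deficient, every edge into $v$ keeps its direction in all compatible DAGs. Every v-configuration with largest node $v$ is then resolved. So the expected number unresolved is at most $\sum_{v\ge3}v^3\theta^{v-2}<\infty$.

Choose $L$ with $\sum_{v>L}v\theta^{v-2}\le1/2$. With probability at least $1/2$, no node above $L$ is deficient. Independently, all coins inside $[1,L]$ are below $r$ with probability at least $r^{L^3}$. Together these events imply modified V-stability. ∎
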